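# Sharp Off-policy Evaluation Under One-decision Confounding at a Horizon-free Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) can be biased when a logged decision depended on unrecorded information. For episodes in which one decision is confounded, with odds ratios at most $\Gamma$, Namkoong et al. (2020) bound the value of a policy by loss minimization and prove consistency. Their bound is a relaxation, and it can decay to a naive bound geometrically fast in the horizon $T$. We remove the relaxation. For arbitrary randomized policies and general states, a corrected loss gives the best possible version of their theorem, and a distributional recursion gives the sharp bound on the value. We then determine how accurately the sharp bound can be estimated. Suppose that returns lie in $[0,1]$ and that the logged process has a finite Markov summary whose relevant state–action pairs have probability at least $d$. From $n$ episodes, a plug-in estimator has expected error at most $13\sqrt{\Gamma/(nd)}+(T/d)e^{-nd/8}$. The leading term has no factor of $T$, although the confounder may affect every later transition, and it is minimax optimal up to a universal constant.

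## 1 Introduction

Records of past decisions are often the only evidence available about a policy that has not been deployed. Those decisions may have used information that the records omit. An analyst then needs to know which policy values are compatible with a given amount of confounding, and how much data it takes to find out.

Namkoong et al. (2020) study the case in which a single decision is confounded, such as the first treatment of a patient admitted with sepsis. The hidden variable may influence the entire remainder of the episode. Their Theorem 1 lower bounds a worst-case counterfactual value by the solution of a loss minimization problem, and their Theorem 2 shows that this solution can be estimated consistently. The first result is only an inequality, and the second has no rate. Both rely on a product of importance weights over the episode, and the authors report that estimation becomes difficult after about ten steps.

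We address both gaps within the same confounding model. Theorem 1 gives an exact loss minimization formula, in which the importance weights move outside the loss and an optimized baseline is subtracted from the return. Theorem 2 gives the sharp bound on the policy value by reducing the sequential problem to a single decision.

Our main statistical result, Theorem 3, shows that for Markov data the sharp bound can be estimated at rate $\sqrt{\Gamma/(nd)}$. Theorem 4 gives matching lower bounds. In the worst case, a sharp sensitivity analysis therefore costs a factor of order $\Gamma$ in leading-order sample size relative to ordinary OPE, at any horizon.

### 1.1 Motivating example: three sources of randomness

A confounder can exploit only randomness that comes from the environment. Let the first decision be confounded, and consider the counterfactual mean return of a first action among those who did not receive it.

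Suppose that every return equals $1$, that the behavior policy tosses a fair coin at each later step, and that the evaluation policy is deterministic. The counterfactual mean is $1$. The bound of Namkoong et al. treats the importance weight as outcome noise and gives $1/\{\Gamma-(\Gamma-1)2^{1-T}\}$. For $\Gamma=2$ and $T=10$, this is about $0.5$.

Using the return distribution under the evaluation policy repairs that example, but it is not enough. Let $T=2$ and let the return be a fair coin. If the environment tosses the coin, the sharp bound is $1/(1+\Gamma)$. If the return equals the second action and the evaluation policy tosses the coin, the sharp bound is $1/2$. Thus the sharp bound is not a function of the return distribution.

## 2 Related Work

The confounding model is due to Rosenbaum (2002). For one decision, Yadlowsky et al. (2022) characterize the worst-case counterfactual mean by an asymmetric squared loss. Namkoong et al. (2020), the closest work, extend this approach to episodes.

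Kallus and Zhou (2020), Bruns-Smith (2021), and Bruns-Smith and Zhou (2023) allow confounding at every step, but obtain their bounds by restricting the confounder's memory. Kausik et al. (2024) show how much such restrictions matter. Alvarez and Ferrando (2026) give sharp bounds for contemporaneous confounding of unrestricted strength.

Persistent confounders have been studied under the marginal sensitivity model. Tan (2025) derives sharp population bounds for static strategies. Shen et al. (2026) consider randomized longitudinal interventions and leave their estimation open. We know of no earlier horizon-free rate for a sharp sequential bound with a persistent confounder.

Without confounding, plug-in OPE is well understood for the mean return (Yin and Wang, 2020; Ren et al., 2021), and there are guarantees for the return distribution (Huang et al., 2022; Zhang et al., 2023). By Section 1.1, these do not cover our target. It is instead the value of a control problem on an augmented state, of the kind used for conditional value-at-risk (Bäuerle and Ott, 2011). General sample bounds for such problems grow polynomially in $T$ (Chávez and Li, 2026).

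We borrow several tools:

- The splitting of a threshold among comonotone risks is classical (Dhaene et al., 2002).
- Our baselines are martingale penalties in the sense of Brown et al. (2010). Related non-anticipating adversaries appear in Chow et al. (2015) and Ding and Feinberg (2022).
- Replaying logged transitions without replacement follows Mandel et al. (2016) and Kalyanakrishnan et al. (2025). Our padding of sparse cells adapts the fictitious estimator used by Yin and Wang (2020).
- One lower bound uses the priors of Cai and Low (2011).

## 3 Formulation

Write $H_t=(S_1,A_1,\dots,S_t)$ for the history, so that $H_{T+1}$ is an episode. States lie in standard Borel spaces, action sets are finite, and the reward $R_t$ is part of $S_{t+1}$. The return is $Y=y(H_{T+1})$ for a known function $y$, such as a discounted sum of rewards. Let $W$ collect all potential states $S_t(a_{1:t-1})$. We observe those that correspond to the logged actions.

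Let $\pi_t(a\mid h)$ and $P_t(\cdot\mid h,a)$ be the observed conditional laws of $A_t$ and $S_{t+1}$. The evaluation policy $\bar\pi$ draws its actions from the history using fresh randomness. Its value is $\psi=\mathbb E[Y(\bar A_{1:T})]$. We assume that $\pi_t(a\mid h)>0$ whenever $\bar\pi_t(a\mid h)>0$, and put
$$\rho=\prod_{t>\tau}\frac{\bar\pi_t(A_t\mid H_t)}{\pi_t(A_t\mid H_t)},$$
where $\tau$ is the known time of the confounded decision.

Let $Q$ be the law of an episode generated by $\bar\pi$, the observed initial law and the kernels $P_t$. Let $Q_{h,a}$ be its continuation from $(h,a)$. We write $Q[f]$ for expectations and assume $Q|Y|<\infty$. At time $\tau$, we have $Q_{h,a}[f]=\mathbb E[\rho f\mid h,a]$.

**Assumption 1.** For $t\ne\tau$, $A_t\perp W\mid H_t$. There is a variable $U$ such that $A_\tau\perp W\mid H_\tau,U$.

**Assumption 2.** For all $a,a'$ and almost all $h,u,u'$,
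$$\pi_\tau(a\mid h,u)\,\pi_\tau(a'\mid h,u')\le\Gamma\,\pi_\tau(a'\mid h,u)\,\pi_\tau(a\mid h,u').$$

These are the assumptions of Namkoong et al. We state the first for the whole of $W$, as their proofs use it. A *$\Gamma$-model* is a law of $(W,U,A_{1:T})$ that satisfies both assumptions and reproduces the observed law. The *sharp lower bound* $\psi_\Gamma$ is the infimum of $\psi$ over $\Gamma$-models. Upper bounds follow by replacing $y$ with $1-y$.

For integrable $Z$, the *expectile* $e_\Gamma(Z)$ is the unique root $e$ of
$$\mathbb E(Z-e)_+=\Gamma\,\mathbb E(e-Z)_+.\tag{1}$$
For square-integrable $Z$, it minimizes $\mathbb E\,\ell_\Gamma(Z-e)$, where $\ell_\Gamma(z)=\frac12(z_+^2+\Gamma z_-^2)$. Let $\mathfrak L$ be the class of weights with mean one that satisfy $c\le L\le\Gamma c$ for some constant $c$. Theorem 1 of Namkoong et al. states that, under a second moment condition,
$$\eta^\star(h;a):=\inf_{L(W)\in\mathfrak L}\mathbb E[L(W)\,\rho Y\mid h,a]\ \ge\ \kappa^\star(h;a):=e_\Gamma(\rho Y\mid h,a).$$

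## 4 Sharp bounds under confounding in a single decision

The quantity $\eta^\star$ depends on how the potential outcomes of different actions are coupled, which the data do not reveal. The following recursion describes the least favorable coupling. For a complete episode $h$, let $F_h$ be the point mass at $y(h)$. Going backward, define
$$F_{h,a}=\int F_{(h,a,s)}\,P_t(ds\mid h,a)\quad(t\ge\tau),\qquad F_h^{-1}=\sum_a\bar\pi_t(a\mid h)\,F_{h,a}^{-1}\quad(t>\tau).\tag{2}$$
Here $F^{-1}$ is the quantile function. The recursion mixes distributions over next states and averages quantiles over actions. At time $\tau$, put $\kappa^\sharp(h;a)=e_\Gamma(F_{h,a})$.

A *baseline* $b$ is a sequence of functions satisfying $\sum_a\bar\pi_t(a\mid h)b_t(h,a)=0$ for $t>\tau$. Put $M_b=\sum_{t>\tau}b_t(H_t,A_t)$. When $M_b$ is integrable, let $\kappa_b(h;a)$ be the expectile of $Y-M_b$ under $Q_{h,a}$. Whenever the following loss is finite for some $f$, conditioning on $H_\tau$ gives
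$$\kappa_b(\cdot\,;a)=\operatorname*{argmin}_f\ \mathbb E\left[\frac{\mathbf 1\{A_\tau=a\}}{\pi_\tau(a\mid H_\tau)}\;\rho\;\ell_\Gamma\big(Y-M_b-f(H_\tau)\big)\right].$$

**Theorem 1.** *For $Q$-almost every $(h,a)$ at time $\tau$,*
$$\kappa^\star(h;a)\ \le\ \kappa^\sharp(h;a)\ =\ \max_b\kappa_b(h;a)\ =\ \min_{\Gamma\text{-models}}\eta^\star(h;a).$$
*A single baseline and a single model attain the extrema for almost all $(h,a)$.*

See Section B.2 for the proof. Every integrable baseline gives a valid bound, and the best one cannot be improved by any function of the observed law. The gain over $\kappa^\star$ can be large.

**Proposition 1.** *Let $Y\in[0,1]$ have mean $m$ and variance $\sigma^2$ under $Q_{h,a}$. Then*
$$\kappa^\star\le m/\Gamma+\mathbb E[\sqrt\rho\mid h,a],\qquad \kappa^\sharp\ge m-(\Gamma-1)\sigma/2.$$

The proof is in Section B.2. If $\sum_a\sqrt{\pi_t(a\mid h)\bar\pi_t(a\mid h)}\le\gamma<1$ at all later histories, then $\kappa^\star\le m/\Gamma+\gamma^{T-\tau}$. In that case $\kappa^\star$ approaches the naive bound $m/\Gamma$. For an average reward with $\sigma=O(T^{-1/2})$, the exact bound approaches $m$.

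We now turn to the policy value. The worst cases of different actions at time $\tau$ must share one confounder. Let $\mathcal N_\Gamma$ consist of the families $\nu=(\nu_a)$ of positive probability vectors on a common finite set such that
$$\nu_a(u)\nu_{a'}(u')\le\Gamma\,\nu_{a'}(u)\nu_a(u')\quad\text{for all }a,a',u,u'.\tag{3}$$
The vector $\nu_a$ represents the law of $U$ among recipients of $a$.

Given propensities $\pi$, let $\bar\nu=\sum_a\pi_a\nu_a$. Let $w_a$ be the nonincreasing function on $(0,1]$ whose law under Lebesgue measure is that of $\bar\nu/\nu_a$ under $\nu_a$. With $\beta=\bar\pi_\tau(\cdot\mid h)$, define the one-decision functional
$$\mathcal B_h(\pi,F)=\inf_{\nu\in\mathcal N_\Gamma}\sum_a\beta_a\int_0^1w_a(v)\,F_{h,a}^{-1}(v)\,dv,\tag{4}$$
where $\pi$ stands for $\pi_\tau(\cdot\mid h)$.

**Theorem 2.** *The sharp lower bound is $\psi_\Gamma=Q[\mathcal B_{H_\tau}(\pi,F)]$. Moreover,*
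$$\mathcal B_h(\pi,F)\ \ge\ \sum_a\beta_a\big\{\pi_a\,Q_{h,a}[Y]+(1-\pi_a)\,\kappa^\sharp(h;a)\big\},\tag{5}$$
*with equality if $\beta$ is a point mass.*

We prove this in Section B.3. The final bound of Namkoong et al. is the $Q$-mean of the right side of (5), with $\kappa^\star$ in place of $\kappa^\sharp$.

## 5 Estimation over long horizons

Without structure, even unconfounded OPE can need exponentially many episodes (Li et al., 2014). We use the usual tabular structure, imposed on the observed law only.

**Assumption 3.** There are known finite-valued summaries $X_t$ of $H_t$ with the following properties.

- Given $(H_t,A_t)$, the pair $(R_t,X_{t+1})$ has a law $p_t(\cdot\mid X_t,A_t)$.
- The propensity $\pi_\tau(\cdot\mid H_\tau)$ depends only on $X_\tau$.
- The policy $\bar\pi$ and the return $y\in[0,1]$ depend only on the summarized history $(X_1,A_1,R_1,X_2,\dots)$.

Rewards may be continuous, and transitions may vary with time. The behavior policy is unknown, and it may use the whole history at times other than $\tau$.

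Call $(t,x,a)$ a *cell*, and let $\mathcal C$ be the set of cells that $Q$ visits with positive probability. The *coverage* is
$$d=\min_{(t,x,a)\in\mathcal C}\mathbb P(X_t=x,A_t=a).$$

From $n$ independent episodes, estimate the initial law, the kernels $p_t$ and the propensity $\pi_\tau$ by empirical distributions. Make an arbitrary choice where there are no data. Run (2) in the estimated model and put
$$\hat\psi_\Gamma=\hat Q[\mathcal B_{H_\tau}(\hat\pi,\hat F)].$$

**Theorem 3.** *Under Assumption 3, for all $n$, $T$, $\tau$ and $\Gamma\ge1$,*
$$\mathbb E|\hat\psi_\Gamma-\psi_\Gamma|\ \le\ 13\sqrt{\frac{\Gamma}{nd}}+\frac Td\,e^{-nd/8}.$$

The proof is in Sections C.1–C.3. The difficulty is overestimation. The empirical baseline is optimized at every history, so it can fit noise at each of $T$ steps.

To control this, we test the empirical baseline against a least favorable weight for the true model. The conditional mean of that weight moves only at transitions, whereas a baseline moves only at actions. The two are therefore orthogonal, up to a drift caused by sampling error. This drift does not depend on the baseline, and its variance telescopes over the episode.

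**Optimality.** The next result is proved in Section C.4.

**Theorem 4.** *Let $d\le1/2$ and $r=\min\{1,\sqrt{\Gamma/(nd)}\}$. In each case below, there are a policy, a return function and a family of observed laws satisfying Assumption 3 with coverage $d$, on which every estimator of $\psi_\Gamma$ has worst-case expected absolute error at least:*

*(a) $r/384$, for any $T$ and $\tau$;*

*(b) $0.3$, if $nd\le\log_4T$;*

*(c) $c(1-\Gamma^{-1})\,r/\log(1/d)$, if $T>\tau$ and $d=1/(4K)$ for an integer $K\ge K_0$. Here $c>0$ and $K_0$ are universal, and the product of all importance ratios in this family is at most $2$.*

For small $\varepsilon$, the minimax number of episodes needed for error $\varepsilon$ therefore lies between constant multiples of
$$\frac1d\Big(\frac\Gamma{\varepsilon^2}+\log T\Big)\qquad\text{and}\qquad\frac1d\Big(\frac\Gamma{\varepsilon^2}+\log\frac Td\Big).$$
Part (c) shows that bounded importance ratios cannot replace coverage. In that family, importance sampling estimates the unconfounded value with error $O(n^{-1/2})$, however small $d$ is.

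**Comparing policies.** For two policies, let $g_t^j=\prod_{s\le t}\bar\pi^j_s(a_s\mid h_s)$, $j=1,2$. Put
$$\bar\pi_t=\frac{g_t^1+g_t^2}{g_{t-1}^1+g_{t-1}^2},\qquad y'=2y\,\frac{g_T^1-g_T^2}{g_T^1+g_T^2}.$$
Then $y'\prod_t\bar\pi_t=y(g_T^1-g_T^2)$, so the value of $\bar\pi$ for the return $y'$ is the difference of the two values. Theorem 2 thus gives the sharp bound on that difference. Since $y'\in[-2,2]$, Theorem 3 applies with four times the stated error, where $d$ covers both policies.

**Computation.** Suppose that $\bar\pi$ is Markov and that $Y$ is a sum of nonnegative rewards. Then $\hat F_h$ is a shift of a law indexed by $(t,x)$. Both operations in (2) are monotone and commute with shifts. Rounding to a grid of mesh $\varepsilon/T$ once per step therefore moves each quantile by at most $\varepsilon$ in total. This computes the recursion and the right side of (5) in time polynomial in the input size and $1/\varepsilon$. For randomized $\beta$, we make no claim about the cost of solving (4).

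## 6 Discussion

Under one-decision confounding, a long horizon need not weaken the bound, and for Markov data it adds only a logarithmic term to the sample size. Theorems 1 and 2 hold for general states. Theorem 3 needs the observed process to have a Markov summary. This is a real restriction, since confounding can destroy the Markov property of the environment. With finite states one can always take $X_t=H_t$, at the price of a small $d$.

Theorem 3 does not cover the linear function approximation treated in the consistency theorem of Namkoong et al. We have not determined whether a horizon-free rate is possible in that setting, or when several decisions are confounded.

## A Proof of basic lemmas

We first record three standard facts. The first, used by Yadlowsky et al. (2022), is
$$e_\Gamma(Z)=\min_{L\in\mathfrak L}\mathbb E[LZ].\tag{6}$$
Indeed, $L(Z-e)\ge c\{(Z-e)_+-\Gamma(e-Z)_+\}$, and the right side has mean zero by (1). Equality holds for $L\propto1+(\Gamma-1)\mathbf 1\{Z<e\}$.

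Second, for an integrable law $F$ and $\alpha\in(0,1]$,
$$\Phi_F(\alpha):=\int_0^\alpha F^{-1}(v)\,dv=\sup_z\Big\{\alpha z-\int(z-z')_+F(dz')\Big\}.\tag{7}$$
The supremum is attained at $z=F^{-1}(\alpha)$ when this is finite (Rockafellar and Uryasev, 2002).

Third, summing (3) over $u'$ gives $\nu_a\le\Gamma\nu_{a'}$ for all $a,a'$, so $w_a\le\Gamma$. Also $\int w_a=1$. Write the left-continuous step function $w_a$ as $w_a(v)=\mu_a([v,1])$ for a measure $\mu_a$ on $(0,1]$. Fubini's theorem gives
$$\int w_aF^{-1}=\int\Phi_F\,d\mu_a,\qquad\int d\mu_a\le\Gamma,\qquad\int\alpha\,\mu_a(d\alpha)=1.\tag{8}$$

Below, $I$ is either $\mathbb R$ or $[0,1]$, and it contains the range of $y$.

### A.1 Splitting a threshold

**Lemma 1.** *Let $q_a:(0,1)\to I$ be finitely many nondecreasing functions. Let $q=\sum_a\theta_aq_a$, where the $\theta_a>0$ sum to one. There are nondecreasing maps $\phi_a:I\to I$ such that, for every $z\in I$, $\sum_a\theta_a\phi_a(z)=z$ and*
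$$(z-q(v))_\pm=\sum_a\theta_a(\phi_a(z)-q_a(v))_\pm\quad\text{for almost every }v.$$

*Proof.* Set $q_a(0-)=\inf I$ and $q_a(1+)=\sup I$. Let $u$ be the Lebesgue measure of $\{q\le z\}$, so that $q(u-)\le z\le q(u+)$.

If both limits are finite, write $z$ as a convex combination of them. Let $\phi_a(z)$ be the same combination of $q_a(u-)$ and $q_a(u+)$. Otherwise exactly one limit $q(u\pm)$ is finite, and we put $\phi_a(z)=q_a(u\pm)+z-q(u\pm)$.

In either case $\sum_a\theta_a\phi_a(z)=z$ and $q_a(u-)\le\phi_a(z)\le q_a(u+)$. The differences $\phi_a(z)-q_a(v)$ are thus all nonnegative for $v<u$ and all nonpositive for $v>u$, which proves the identity. Monotonicity follows from the formulas when two thresholds share the same $u$, and from the two-sided inequality otherwise. ∎

**Lemma 2.** *Fix $(h,a)$ at time $\tau$. For each $z\in I$ there is a baseline $b^z$ such that, for every baseline $b$ and either sign,*
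$$\int(z-z')_\pm F_{h,a}(dz')=Q_{h,a}[(z+M_{b^z}-Y)_\pm]\le Q_{h,a}[(z+M_b-Y)_\pm].$$
*On every path, $z+M_{b^z}$ lies in $I$ and is nondecreasing in $z$.*

*Proof.* Write $G_\bullet(z)=\int(z-z')_\pm F_\bullet(dz')$. By (2), $G_{h',a'}$ is the $P_t$-average of $G_{(h',a',s)}$. At a history $h'$ of time $t>\tau$, convexity and (2) give
$$G_{h'}(z)\le\sum_{a'}\bar\pi_t(a'\mid h')\,G_{h',a'}\big(z+b_t(h',a')\big).$$
Iterating these two relations from $\tau$ to $T$ proves the inequality.

Apply Lemma 1 at $h'$ to the functions $F_{h',a'}^{-1}$, taking $\phi_{h',a'}$ to be the identity for actions of probability zero. Define
$$\Theta_\tau=z,\qquad\Theta_t=\phi_{H_t,A_t}(\Theta_{t-1}),\qquad b_t^z=\Theta_t-\Theta_{t-1}.$$
This is a baseline, and it is measurable because the maps are explicit. It gives equality at every step. The last claim holds because $z+M_{b^z}=\Theta_T$. ∎

Taking $b=0$ shows that $F_{h,a}$ and $M_{b^z}$ are integrable whenever $Q_{h,a}|Y|<\infty$.

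### A.2 The least favorable coupling

**Lemma 3.** *Fix $(h,a)$ at time $\tau$. There is a joint law, measurable in $(h,a)$, of a uniform variable $V$ and the potential states following $(h,a)$, with two properties.*

*(i) If later actions follow any policy that uses fresh randomness, the transitions have kernels $P_t$.*

*(ii) Under $\bar\pi$, the mean of $Y$ given $V$ and these potential states is $F_{h,a}^{-1}(V)$.*

*Proof.* We attach a rank in $(0,1)$ to each history, giving rank $V$ to $h$. Consider a history $h'$ of rank $v$ and an action $a'$. Draw the next state and its rank $(S',V')$ from $P_t(\cdot\mid h',a')\otimes\mathrm{Unif}(0,1)$, conditioned on
$$F_{(h',a',S')}^{-1}(V')=F_{h',a'}^{-1}(v).\tag{9}$$
Jointly measurable regular conditional laws exist on standard Borel spaces. All actions at $h'$ use the same $v$ and otherwise independent randomness.

By (2), the left side of (9) has unconditional law $F_{h',a'}$. So does the right side if $v$ is uniform given $h'$. In that case $(S',V')$ has the unconditioned product law, and (9) holds almost surely. By induction, each rank is uniform given its history, and (i) follows.

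For (ii), we claim that the policy-averaged return below a later history $h'$ of rank $v$ is $F_{h'}^{-1}(v)$. This holds at time $T+1$. The backward step averages (9) over $a'$ and uses (2). Finally, apply (9) at $(h,a)$. ∎

## B Proof of sharp bounds

### B.1 Two constructions

Fix a $\Gamma$-model. Let $Z_a$ be the return obtained from $H_\tau$ by taking $a$ and then following $\bar\pi$, averaged over the policy's randomness. It is a function of $(W,H_\tau)$.

By Assumption 1, given $W$ and the past, logged actions at times $t\ne\tau$ have probabilities $\pi_t(\cdot\mid H_t)$. Importance weighting after and before $\tau$ therefore gives
$$\mathbb E[\rho Y\mid W,h,a]=Z_a,\qquad\psi=Q\Big[\sum_a\bar\pi_\tau(a\mid H_\tau)\,\mathbb E[Z_a\mid H_\tau]\Big].\tag{10}$$

Now draw $W$ from its law given $(h,a)$ and run $\bar\pi$ on it. Write $\bar{\mathbb E}$ for expectation in this experiment. The same weighting shows that the resulting episode has law $Q_{h,a}$. Each baseline term has mean zero given $W$ and the past, so
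$$Z_a=\bar{\mathbb E}[Y-M_b\mid W]\quad\text{for every baseline }b.\tag{11}$$

Conversely, a measurable choice $h\mapsto\nu^h\in\mathcal N_\Gamma$ defines a model as follows.

1. Generate the potential states up to time $\tau$ from the observed kernels, independently across branches.
2. At each resulting history $h$, draw $U_h\sim\bar\nu$, where $\nu=\nu^h$.
3. For each $a$, cut $(0,1)$ into intervals of lengths $\nu_a(u)$, in decreasing order of $\bar\nu(u)/\nu_a(u)$. Draw $V_a$ uniformly from the interval belonging to $U_h$.
4. Given $V_a$, generate the potential states following $(h,a)$ by Lemma 3.
5. Using fresh randomness, draw the logged actions from $\pi_t$ for $t\ne\tau$. At time $\tau$, put $U=U_{H_\tau}$ and choose $a$ with probability $\pi_a\nu_a(U)/\bar\nu(U)$.

Assumption 1 holds by construction, and Assumption 2 follows from (3). Given $h$, the action has law $\pi$. Given $(h,a)$, we have $U\sim\nu_a$, so $V_a$ is uniform. Lemma 3(i) now shows that the observed law is reproduced. Given $h$ alone, $V_a$ has density $w_a$. Hence Lemma 3(ii) gives
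$$Z_a\mid(h,a)\sim F_{h,a},\qquad\mathbb E[Z_a\mid h]=\int w_aF_{h,a}^{-1}.\tag{12}$$

### B.2 Proof of Theorem 1 and Proposition 1

By (10) and (6), $\eta^\star=e_\Gamma(Z_a\mid h,a)$ in every $\Gamma$-model. For any $L(W)\in\mathfrak L$, (11) and (6) give
$$\mathbb E[LZ_a\mid h,a]=\bar{\mathbb E}[L\,(Y-M_b)]\ge\kappa_b.$$
Thus $\eta^\star\ge\kappa_b$.

Take $b=b^z$ with $z=\kappa^\sharp(H_\tau;A_\tau)$. By Lemma 2, each side of (1), evaluated at $z$, is the same for $Y-M_b$ as for $F_{h,a}$. Hence $\kappa_b=\kappa^\sharp$, and so $\eta^\star\ge\kappa^\sharp$ in every model.

By (12), $\eta^\star=\kappa^\sharp$ in any of the constructed models. The quantities $\kappa_b$ and $\kappa^\star$ depend only on the observed law and are at most $\eta^\star$, the latter by (6). They are therefore at most $\kappa^\sharp$. This proves Theorem 1.

For Proposition 1, rewrite (1) as $\mathbb EZ-e=(\Gamma-1)\mathbb E(e-Z)_+$. For $Z=\rho Y$, we have $e\le m\le1$ and
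$$\Gamma e=m+(\Gamma-1)\,\mathbb E\min(Z,e),\qquad\min(Z,e)\le\min(\rho,1)\le\sqrt\rho.$$
This gives the first claim. For $Z=Y$ under $Q_{h,a}$,
$$m-e\le(\Gamma-1)\,Q_{h,a}[(m-Y)_+]\le(\Gamma-1)\sigma/2.$$
Here $e=\kappa_0\le\kappa^\sharp$, which gives the second claim. ∎

### B.3 Proof of Theorem 2

*Validity.* Fix a $\Gamma$-model and a history $h$. Jensen's inequality, (11) with $b=b^z$, and Lemma 2 give
$$\mathbb E[(z-Z_a)_+\mid h,a]\le\int(z-z')_+F_{h,a}(dz').$$
Let $F'_a$ be the law of $Z_a$ given $(h,a)$. By (7), $\Phi_{F'_a}\ge\Phi_{F_{h,a}}$.

Assumption 1 gives
$$\mathbb E[Z_a\mid h]=\mathbb E[\lambda_a(U)Z_a\mid h,a],\qquad\lambda_a(u)=\frac{\pi_a}{\pi_\tau(a\mid h,u)},$$
and Assumption 2 gives $\lambda_a\le\Gamma$.

Partition the range of $U$ into finitely many sets on which every $\lambda_a$ varies by at most $\varepsilon$, and discard the null sets. Let $\nu_a$ list their probabilities given $(h,a)$. For an action with $\pi_a=0$, copy the vector of an action with positive propensity. Integrating Assumption 2 yields (3).

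On each set, $\bar\nu/\nu_a$ is an average of $\lambda_a$, so it is within $\varepsilon$ of $\lambda_a$. The rearrangement inequality and (8) now give
$$\mathbb E[Z_a\mid h]+\varepsilon\,Q_{h,a}|Y|\ \ge\ \int w_a(F'_a)^{-1}\ \ge\ \int w_aF_{h,a}^{-1}.$$
Average over $a\sim\beta$, let $\varepsilon\to0$, and use (10). This proves $\psi\ge Q[\mathcal B_{H_\tau}]$.

*Sharpness.* For each size of the finite set, the objective in (4) is continuous in $\nu$, by dominated convergence. A fixed countable subset of $\mathcal N_\Gamma$ therefore gives the same infimum at every $h$. Choose its first $\varepsilon$-optimal element, which is a measurable choice. By (10) and (12), the resulting model has $\psi\le Q[\mathcal B_{H_\tau}]+\varepsilon$.

*Formula (5).* By rearrangement,
$$\int w_aF_{h,a}^{-1}=\min\ \sum_{a'}\pi_{a'}\,\mathbb E\Big[\frac{\nu_{a'}(U)}{\nu_a(U)}Z\Big],\tag{13}$$
where the minimum is over couplings of $U\sim\nu_a$ and $Z\sim F_{h,a}$. The expectation for $a'=a$ is $Q_{h,a}[Y]$, by Lemma 3. Every other expectation is at least $\kappa^\sharp$, by (3) and (6). If $\beta_a=1$, equality is attained by $U=\mathbf 1\{Z<\kappa^\sharp\}$ and $\nu_{a'}(u)\propto(1+(\Gamma-1)u)\nu_a(u)$ for all $a'\ne a$. ∎

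## C Proof of estimation guarantees

Under Assumption 3, (2) and (4) depend only on summarized histories. We work with those histories and take $I=[0,1]$.

### C.1 Padding and replay

Let $N=\lceil nd/2\rceil$. The cell $(t,x,a)$ holds the pairs $(R_t,X_{t+1})$ of the episodes that visit it. One further cell, at time $0$, holds the initial states. For the analysis, pad every cell that has fewer than $N$ entries with independent draws from $p_t(\cdot\mid x,a)$, until it has $N$. A tilde marks quantities computed from the padded cells.

Let $\mathcal F_t$ be generated by $(H_t,A_t)$ for all episodes and by the padding before time $t$. Assumption 3 gives the following property.

> **(P)** Given $\mathcal F_t$, the cells at time $t$ have fixed sizes of at least $N$, and their entries are independent with laws $p_t(\cdot\mid x,a)$.

Until Section C.3, we condition on $\mathcal F_\tau$ and fix $(h,a)$ at time $\tau$. We write $Q,\tilde Q,F,\tilde F$ without these subscripts, and put $\Phi=\Phi_F$ and $\tilde\Phi=\Phi_{\tilde F}$.

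**Lemma 4.** *There are paths $\omega_1,\dots,\omega_N$ that are i.i.d. with law $Q$, each of which has conditional law $\tilde Q$ given the padded data. Consequently $\mathbb E\tilde Q=Q$ and, for bounded $f$,*
$$\mathbb E|(\tilde Q-Q)[f]|\le\sqrt{\operatorname{Var}_Q(f)/N}.$$
*The same statements hold unconditionally for whole episodes.*

*Proof.* Grow the $N$ paths together, using auxiliary randomness independent of the data. After the prescribed start, each path draws its actions independently from $\bar\pi$. Paths in the same cell take distinct entries, assigned by a uniformly random injection.

Given the data and the past of all paths, each path receives a uniform entry of its cell. Its conditional law is therefore $\tilde Q$. Given instead $\mathcal F_t$, the past of all paths and the injections, (P) shows that the selected entries are independent with the true laws. The paths are therefore i.i.d. with law $Q$.

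Thus $\tilde Q[f]=\mathbb E[N^{-1}\sum_if(\omega_i)\mid\text{data}]$, and Jensen's inequality gives the bound. For whole episodes, start at time $0$. ∎

**Lemma 5.** *For a fixed bounded function $f$ of the path, let $f_t=Q[f\mid H_t]$, computed by backward integration. Define*
$$D_t=\int f_{t+1}(H_t,A_t,o)\,(\tilde p_t-p_t)(do\mid X_t,A_t),\qquad D=\sum_{t=\tau}^TD_t.$$
*Then $\mathbb E\,\tilde Q[D^2]\le\operatorname{Var}_Q(f)/N$.*

*Proof.* Evaluate $D$ along $\omega_1$, so that the left side equals $\mathbb ED^2$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the replayed paths through their actions at time $t$. Then $D_s$ is $\mathcal G_t$-measurable for $s<t$. By (P),
$$\mathbb E[D_t\mid\mathcal G_t]=0,\qquad\mathbb E[D_t^2\mid\mathcal G_t]\le N^{-1}\operatorname{Var}_Q(f_{t+1}\mid H_t,A_t).$$
The $D_t$ are therefore orthogonal. Since $\omega_1$ has law $Q$,
$$\mathbb ED^2\le N^{-1}\sum_tQ\big[\operatorname{Var}_Q(f_{t+1}\mid H_t,A_t)\big]\le N^{-1}\operatorname{Var}_Q(f).$$
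The last step is the law of total variance. ∎

### C.2 Deviations of the integrated quantiles

**Lemma 6.** *For every $\alpha\in(0,1]$, $\ \mathbb E(\tilde\Phi(\alpha)-\Phi(\alpha))_+\le2\sqrt{\alpha/N}$.*

*Proof.* Apply Lemma 3 to the true kernels, run $\bar\pi$, and put $\xi=\mathbb P(V\le\alpha\mid H_{T+1})$. This is a fixed $[0,1]$-valued function of the path, with
$$Q[\xi]=\alpha,\qquad Q[\xi Y]=\Phi(\alpha).$$

For $t>\tau$, the action $A_t$ is independent of $V$ given $H_t$. Hence $Q[\xi\mid H_t,A_t]=Q[\xi\mid H_t]$ outside a $Q$-null set. Since $\mathbb E\tilde Q=Q$, that set is almost surely $\tilde Q$-null. Use the notation of Lemma 5 with $f=\xi$. Telescoping gives
$$\xi-\alpha=\sum_{t=\tau}^T\Delta_t+D,\qquad\Delta_t=\xi_{t+1}-\tilde Q[\xi_{t+1}\mid H_t,A_t].\tag{14}$$

Now fix the data. Apply Lemma 2 to the padded model at $z=\tilde F^{-1}(\alpha)$, and let $\Theta=z+M_{b^z}\in[0,1]$. Baseline terms have conditional mean zero under $\tilde Q$. Therefore $\tilde Q[\Theta]=z$, and $\tilde Q[\Theta\mid H_{t+1}]$ is a function of $(H_t,A_t)$ alone. It follows that $\tilde Q[\Theta\Delta_t]=0$ for every $t$.

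By (7), Lemma 2, the bounds $0\le\xi\le1$ and (14),
$$\begin{aligned}
\tilde\Phi(\alpha)&=\alpha z-\tilde Q[(\Theta-Y)_+]\\
&\le\tilde Q[\alpha\Theta-\xi(\Theta-Y)]\\
&=\tilde Q[\xi Y]-\tilde Q[\Theta D]\\
&\le\Phi(\alpha)+(\tilde Q-Q)[\xi Y]+\tilde Q|D|.
\end{aligned}$$
The last line no longer contains the data-dependent baseline. Both $\xi$ and $\xi Y$ have variance at most $\alpha$ under $Q$, so Lemmas 4 and 5 finish the proof. ∎

**Lemma 7.** *Let $\Xi=\sup_\alpha(\Phi(\alpha)-\tilde\Phi(\alpha))_+/(\alpha+\Gamma^{-1})$. Then $\mathbb E\,\Xi\le\sqrt{8\Gamma/N}$.*

*Proof.* Let $z=F^{-1}(\alpha)$ and $f_\alpha=(z+M_{b^z}-Y)_+$, using the optimal baseline of the true model. By Lemma 2 and (7), $f_\alpha$ lies in $[0,1]$, is nondecreasing in $\alpha$, and satisfies
$$u_\alpha:=Q[f_\alpha]=\alpha z-\Phi(\alpha)\le\alpha.$$
The definition of a baseline does not involve the kernels. Lemma 2 and (7) in the padded model thus give
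$$\Phi(\alpha)-\tilde\Phi(\alpha)\le\tilde Q[f_\alpha]-u_\alpha.$$

Take independent uniform variables $\zeta_1,\dots,\zeta_N$. By Lemma 4, $\tilde Q[f_\alpha]$ is the conditional mean, given the data, of
$$N^{-1}\sum_i\mathbf 1\{\zeta_i<f_\alpha(\omega_i)\}.$$
These events are nested in $\alpha$ and have probabilities $u_\alpha$. The averages therefore have the finite-dimensional laws of $\mathbb U_N(u_\alpha)$, where $\mathbb U_N$ is the empirical distribution function of $N$ uniform variables. By continuity, rational $\alpha$ suffice in the definition of $\Xi$. Jensen's inequality yields
$$\mathbb E\,\Xi\le\mathbb E\sup_{u\in[0,1]}\frac{|\mathbb U_N(u)-u|}{u+\Gamma^{-1}}.$$

Split the supremum at $u_0=1/(\Gamma+1)$.

- For $u\ge u_0$, the ratio is at most the absolute value of the reverse martingale $\mathbb U_N(u)/u-1$.
- For $u\le u_0$, it is at most the absolute value of the martingale $\Gamma(\mathbb U_N(u)-u)/(1-u)$.

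Each has second moment $\Gamma/N$ at $u_0$. Doob's inequality bounds the second moment of the supremum by $8\Gamma/N$. ∎

### C.3 Proof of Theorem 3

Let $\mathcal E$ be the event that no cell of $\mathcal C$ needs padding. We have $|\mathcal C|\le T/d$, so Chernoff's bound gives $\mathbb P(\mathcal E^c)\le(T/d)e^{-nd/8}$. The error is always at most $1$.

By Lemma 4, $\tilde Q$ almost surely visits only cells of $\mathcal C$. On $\mathcal E$, the padded and unpadded models thus agree at every history they reach. Writing $\mathcal B=\mathcal B_{H_\tau}$, the error on $\mathcal E$ is at most
$$\tilde Q\big|\mathcal B(\pi,\tilde F)-\mathcal B(\pi,F)\big|+\tilde Q\big|\mathcal B(\hat\pi,\tilde F)-\mathcal B(\pi,\tilde F)\big|+\big|(\tilde Q-Q)[\mathcal B(\pi,F)]\big|.$$

*First term.* The law of $H_\tau$ under $\tilde Q$ is finitely supported and $\mathcal F_\tau$-measurable. We may therefore condition on $\mathcal F_\tau$ and fix $h$.

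Take $\nu$ to be $\varepsilon$-optimal for $\mathcal B_h(\pi,F)$. By (8), Lemma 6 and Cauchy–Schwarz,
$$\mathbb E\big(\mathcal B_h(\pi,\tilde F)-\mathcal B_h(\pi,F)\big)_+\le\varepsilon+\sum_a\beta_a\int2\sqrt{\alpha/N}\,\mu_a(d\alpha)\le\varepsilon+2\sqrt{\Gamma/N}.$$
In the other direction, (8) gives, simultaneously for every $\nu$,
$$\int w_a\big(F_{h,a}^{-1}-\tilde F_{h,a}^{-1}\big)\le\Xi_a\int(\alpha+\Gamma^{-1})\,\mu_a(d\alpha)\le2\,\Xi_a.$$
Here $\Xi_a$ is the variable of Lemma 7 for $(h,a)$. The first term therefore has mean at most $(2+2\sqrt8)\sqrt{\Gamma/N}$.

*Second term.* Let $J$ be the support of $\beta$. We claim that, for any laws on $[0,1]$,
$$|\mathcal B_h(\pi',F)-\mathcal B_h(\pi,F)|\le\sum_{a\in J}|\pi'_a-\pi_a|.\tag{15}$$

Fix $\nu$ and couplings in (13). Replace all $\nu_{a'}$ with $a'\notin J$ by their $\pi$-weighted average, or by any average if their total weight is zero. This preserves (3) and the objective at $\pi$. As a function of the propensities, the objective now has the form $c+\sum_{a\in J}\pi_a(c_a-c)$, with $c,c_a\in[0,1]$. Taking infima and exchanging $\pi$ with $\pi'$ proves (15).

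Condition on the logged histories $H_\tau$ and the earlier padding. These determine the law of $H_\tau$ under $\tilde Q$. Fix one of its atoms $h$, with current summary $x$, and let $n_x$ count the episodes with $X_\tau=x$. On $\mathcal E$ we have $n_x\ge|J|N$. Hence the conditional expectation satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{a\in J}|\hat\pi_a-\pi_a|\Big]\le\mathbf 1\{n_x\ge|J|N\}\sum_{a\in J}\sqrt{\pi_a/n_x}\le N^{-1/2}.$$

*Third term.* Since $\mathcal B\in[0,1]$, Lemma 4 bounds its mean by $1/(2\sqrt N)$.

The three bounds sum to at most $(3.5+2\sqrt8)\sqrt{2\Gamma/(nd)}\le13\sqrt{\Gamma/(nd)}$. ∎

### C.4 Proof of Theorem 4

Put
$$p=\frac2{\Gamma+3},\qquad\delta^2=\min\Big\{\frac14,\frac{\Gamma+1}{16nd}\Big\},\qquad\chi=\frac{\delta^2p}{1-p}.$$
Then $\delta\ge r/4$ and $\chi\le1/(8nd)$. In (a) and (c), inserting steps with one state and one action gives the required $T$ and $\tau$.

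**(a)** Consider one decision. The behavior policy takes action $1$ with probability $d$, and the evaluation policy always takes it. Action $0$ gives $Y=0$. Action $1$ gives a binary return with $\mathbb P(Y=0)=q\in\{p,p(1-\delta)\}$. By Theorem 2,
$$\psi_\Gamma=d(1-q)+(1-d)\frac{1-q}{1+(\Gamma-1)q}.$$
For $q\le p$, the fraction has derivative $-\Gamma/(1+(\Gamma-1)q)^2\le-\Gamma/9$. The two values of $\psi_\Gamma$ therefore differ by at least $\Gamma p\delta/18\ge\delta/36$.

The Kullback–Leibler divergence between the two samples is at most $nd\chi\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Le Cam's two-point bound gives risk at least $\frac12\cdot\frac\delta{36}\cdot\frac34\ge r/384$.

**(b)** Let $X_t$ be constant. At each step, the behavior policy independently takes action $1$ with probability $d$, and the evaluation policy always takes it. Let $R_t=c_tA_t$ for unknown bits $c_t$, and let $Y=\sum_tR_t\bmod2$. Then $\psi_\Gamma=\sum_tc_t\bmod2$.

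Give the bits a uniform prior. If at some step no episode takes action $1$, the posterior law of $\psi_\Gamma$ is uniform on $\{0,1\}$. This occurs independently across steps, each time with probability $(1-d)^n\ge4^{-nd}\ge1/T$. The Bayes risk is thus at least $(1-e^{-1})/2>0.3$.

**(c)** Take $T=2$ and $\tau=1$. The first logged action is a fair coin, and the evaluation policy takes action $1$. Action $0$ leads to a separate state and to $Y=0$. After action $1$, $X_2$ is uniform on $K$ states, and both policies draw $A_2$ uniformly from $\{-1,1\}$. The return is binary, with
$$\mathbb P(Y=0\mid X_2=x,A_2)=p(1+A_2\delta\vartheta_x),\qquad\vartheta_x\in[-1,1].$$
The coverage is $1/(4K)$, and the product of importance ratios is at most $2$.

Let $s=\delta K^{-1}\sum_x|\vartheta_x|\le1/2$. By (2), $F_{h,1}$ has masses $p(1-s)$, $2ps$ and $1-p-ps$ at $0$, $1/2$ and $1$. Solving (1) gives
$$\kappa^\sharp=\frac{1-p}{1+(\Gamma-1)p(1-s)}\le\frac12,\qquad\psi_\Gamma=\frac{1-p+\kappa^\sharp}2.$$
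Consequently,
$$\frac{d\psi_\Gamma}{ds}\ge\frac{\Gamma-1}{18(\Gamma+3)}=:g.$$

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best degree-$k$ uniform approximation of $|x|$ on $[-1,1]$ has error of order $1/k$. For each even $k\ge2$, these give two laws on $[-1,1]$ whose moments agree through order $k$ and whose mean absolute values differ by at least $c_0/k$. Here $c_0>0$ is universal. Let $k$ be the least even integer with $2^k\ge4K$. Define two priors by drawing the $\vartheta_x$ independently from one law or the other.

Relative to $\vartheta_x=0$, an observation at $x$ has likelihood ratio $1+\delta\vartheta_x\epsilon$, where
$$\epsilon=A_2\,\frac{\mathbf 1\{Y=0\}-p}{1-p},\qquad\mathbb E\epsilon=0,\qquad\delta^2\,\mathbb E\epsilon^2=\chi.$$
Given $j$ visits to $x$, expand the product of these ratios into orthogonal monomials. The terms of degree at most $k$ agree under the two priors. The two mixture densities thus have squared $L^2$ distance at most $4\sum_{l>k}\binom jl\chi^l$.

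The visit counts have a law that does not depend on $\vartheta$, and given the counts, the states are independent. Each count is binomial with parameters $n$ and $2d$, so $\mathbb E\binom jl\le(2nd)^l$. By Jensen's inequality, the total variation distance between the two mixed samples is at most
$$K\Big(\sum_{l>k}(2nd\chi)^l\Big)^{1/2}\le K2^{-k}\le\frac14.$$

The prior means of $s$ differ by some $\Lambda\ge c_0\delta/k$, and each prior variance is at most $\delta^2/(4K)$. For $K\ge K_0$, Chebyshev's inequality puts $s$ within $\Lambda/4$ of its mean with probability at least $7/8$. On these two events, the values of $\psi_\Gamma$ are separated by a gap of at least $g\Lambda/2$.

Threshold any estimator at the midpoint of that gap. Under one of the priors, the resulting test errs with probability at least $3/8$. With probability at least $1/4$, the estimator then errs by at least $g\Lambda/4$. Since $\delta\ge r/4$ and $k=O(\log(1/d))$, part (c) follows. ∎
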